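# Minimax Q(σ,λ): The Optimal Sampling Degree for Control with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a greedy target policy, Q(σ,λ) interpolates between Q-learning and Sarsa through the sampling degree σ. Experiments have repeatedly favored intermediate values of σ. We show that such values are optimal among all learning methods, in an exact worst-case sense.

We compute the large-sample minimax error of learning the optimal action values from one trajectory with imperfect linear features. It is an explicit function of the discount γ, the number of actions m, the approximation error ε and the size B of the advantages. The competing learners may know the transition kernel and choose their own actions. Semi-gradient Q(σ,λ) with uniformly random actions attains this error for all parameter values. For γ ≥ 3/4 and B > ε, the one-step method with

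$$\sigma=1-\sqrt{\frac{1-\gamma}{\gamma(m-1)}}$$

attains it without knowing ε or B. The fixed points for σ = 0 and σ = 1 then miss it for every λ. We also determine the exact interval of optimal one-step sampling degrees.

## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to represent action values through features, and the representation is rarely exact. The two classical updates respond differently to this. Sarsa is stable under a fixed behavior policy, but it evaluates that policy. Q-learning aims at the optimal values, but it can amplify the approximation error without bound.

Q(σ) (Sutton and Barto 2018; De Asis et al. 2018) mixes a sampled and an expected backup with weight σ. Yang et al. (2018) add eligibility traces, and Yang et al. (2019) give a gradient version, GQ(σ,λ), for linear features. The experiments in these works favor an intermediate σ, and Omura et al. (2025) use a similar mixture of Sarsa and Q-learning. Theory has not identified a best value. In the tabular on-policy case, σ leaves the mean one-step update unchanged and σ = 0 minimizes its variance (Daley and Chan 2022). Off-policy, mixing the two policies trades bias against contraction (Rowland, Dabney, and Munos 2020), but this leaves open whether another method makes a better trade.

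The closest optimality results concern policy evaluation. Mou, Pananjady, and Wainwright (2020) and Amortila, Jiang, and Szepesvári (2023) determine optimal approximation factors up to constants. For control, Melo, Meyn, and Ribeiro (2008) and Chen et al. (2022) give sufficient conditions for linear Q-learning to converge. Xie and Jiang (2021) bound the effect of approximation error under a strong coverage condition. We know of no published exact minimax value for control.

In this paper we compute that value and show that Q(σ,λ) attains it (Theorem 1). The parameters σ and λ turn out to be Lagrange multipliers of a two-dimensional convex program, whose maximizer describes the hardest problem. We then identify the regime in which the optimal σ is strictly intermediate, and find all optimal one-step sampling degrees there (Theorem 2). They form an interval, which is wide enough to give a choice that needs no tuning (Corollary 1).

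Several ideas are borrowed. The contraction argument follows Tsitsiklis and Van Roy (1997). Hiding latent types among many states is used by Foster et al. (2022) and Jia et al. (2024). Reading an optimal estimator from the dual of a hardest-case problem is familiar from optimal recovery (Donoho 1994).

## 2 Background and Notations

We consider a Markov decision process (MDP) with a measurable state space, actions $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, discount $\gamma\in(0,1)$, and bounded rewards with mean $R(s,a)$. For a function $v$ of the state, let $(Pv)(s,a)=\mathbb E[v(S_{t+1})\mid S_t=s,A_t=a]$. The optimal value $q^*$ is the unique bounded solution of $q^*=R+\gamma P\max_aq^*$.

The behavior policy μ is uniform. Let ξ be its stationary state-action distribution and $\|\cdot\|$ the norm of $L^2(\xi)$. Trajectories start from the stationary state distribution. By Jensen's inequality and stationarity, $\|Pv\|\le\|v\|$.

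Put $\chi=\sqrt{m-1}$. At each state, let $\bar q$ and $\mathrm{sd}(q)$ be the mean and standard deviation of $q(s,\cdot)$ under μ. Define

$$Gq=\max_aq-\bar q\ge0,\qquad P^\mu q=P\bar q.$$

If $m$ numbers sum to zero, Cauchy–Schwarz bounds the absolute value of each by χ times their root mean square. Hence

$$|Gq-Gq'|\le\chi\,\mathrm{sd}(q-q').\tag{1}$$

The extremal vectors are $u_{a^*}(a)=(m\mathbb I\{a=a^*\}-1)/\chi$. Each has mean 0, mean square 1, maximum χ and minimum $-1/\chi$.

### The Mixed-Sampling Operator

Let $\sigma,\lambda\in[0,1]$, and write $\eta=1-\sigma$ throughout. With a greedy target, the operator of Yang et al. (2018) is

$$\mathcal Bq=q+(I-\gamma\lambda P^\mu)^{-1}\big(R+\gamma P(\bar q+\eta Gq)-q\big).\tag{2}$$

At σ = 1 it is the operator of Sarsa(λ). At σ = 0 it is that of Q*(λ) (Harutyunyan et al. 2016), which is Q-learning when λ = 0.

Given features $\phi(s,a)\in\mathbb R^p$, let $q_\theta=\phi^\top\theta$, and let Π be the orthogonal projection onto these functions. The projected equation is

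$$\hat q=\Pi\mathcal B\hat q.\tag{3}$$

Its solutions are the equilibria of the semi-gradient method. They are also the zeros of the GQ(σ,λ) objective with a greedy target.

## 3 Q(σ,λ) with a Greedy Target

### Semi-Gradient Method

Write $\phi_t=\phi(S_t,A_t)$. The following method costs $O(mp)$ per step.

> **Algorithm 1: Semi-gradient Q(σ,λ)**
>
> **Require:** $\theta_0=0$, $e_{-1}=0$, number of steps $n$, step-size $\alpha=n^{-2/3}$.
>
> **For** $t=0,\dots,n-1$, with actions drawn from μ:
>
> 1. $e_t=\gamma\lambda e_{t-1}+\phi_t$.
> 2. $\delta_t(\theta)=R_{t+1}+\gamma\big[\sigma q_\theta(S_{t+1},A_{t+1})+\eta\max_aq_\theta(S_{t+1},a)\big]-q_\theta(S_t,A_t)$.
> 3. $\theta_{t+1}=\theta_t+\alpha\,\delta_t(\theta_t)e_t$.
>
> **Output:** $q_{\theta_n}$.

### Stability Analysis

Fix $\varepsilon,B>0$.

**Assumption 1 (Approximation error and advantages).** $\|q^*-\Pi q^*\|\le\varepsilon$ and $\|q^*-\bar q^*\|\le B$.

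**Assumption 2 (K-regularity).** Rewards and feature norms are at most $K$ in absolute value, and $\mathbb E_\xi[\phi\phi^\top]\succeq I/K$. For every bounded $f$ and every $\ell$,

$$\Big\|\sum_{t<\ell}\big((P^\mu)^tf-\mathbb E_\xi f\big)\Big\|_\infty\le K\|f\|_\infty .$$

Every finite MDP that is irreducible under μ and has linearly independent features satisfies Assumption 2 for some $K$. Define

$$\nu=\sqrt{(1-\lambda)^2+\eta^2\chi^2},\qquad \kappa=\frac{\gamma\nu}{1-\gamma\lambda},\qquad b=\frac{\gamma\sigma\chi B}{1-\gamma\lambda}.$$

**Proposition 1.** *The operator $\mathcal B$ is κ-Lipschitz. If κ < 1, then (3) has a unique solution, and under Assumption 1 it satisfies*

$$\|q^*-\hat q\|^2\le\varepsilon^2+\|q^*-\mathcal B\hat q\|^2\le\varepsilon^2+\big(\kappa\|q^*-\hat q\|+b\big)^2.\tag{4}$$

*Proof.* Equation (2) and the Bellman equation give

$$\begin{aligned}(I-\gamma\lambda P^\mu)\mathcal Bq&=R+\gamma P[(1-\lambda)\bar q+\eta Gq],\\ (I-\gamma\lambda P^\mu)q^*&=R+\gamma P[(1-\lambda)\bar q^*+Gq^*].\end{aligned}$$

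Changing $q$ by $D$ changes the first bracket by at most $\nu(\bar D^2+\mathrm{sd}(D)^2)^{1/2}$, by (1) and Cauchy–Schwarz. This function has norm $\nu\|D\|$, and $\|(I-\gamma\lambda P^\mu)^{-1}\|\le1/(1-\gamma\lambda)$. So $\mathcal B$ is κ-Lipschitz.

Subtracting the two identities at $q=q^*$ gives $\|q^*-\mathcal Bq^*\|\le b$. Finally, $q^*-\hat q$ is the orthogonal sum of $q^*-\Pi q^*$ and $\Pi(q^*-\mathcal B\hat q)$. ∎

**Proposition 2.** *If κ < 1 and Assumption 2 holds, then $\mathbb E\|q_{\theta_n}-\hat q\|^2\le Cn^{-1/3}$ for all $n\ge n_0$. The constants $C$ and $n_0$ depend only on $K,\gamma,\kappa$.*

*Proof.* See Appendix A. ∎

### A Family of Counter Examples

The following problems will supply all our lower bounds for particular pairs (σ,λ). Fix $c,d>0$ with $c^2+d^2=1$ and $d\le\chi c$. Fix also $\beta\ge0$, $h\in\mathbb R$ and a depth $N$.

A state is a word of at most $N-1$ actions. Each action is appended to the word, except that words of length $N-1$ lead to the empty word. Define a weight $g\ge0$ and a single feature $f$ by

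$$g(\emptyset)=1,\qquad f(s,a)=g(s)\big(c+d\,u_1(a)\big),\qquad g(sa)=f(s,a).$$

At each depth $g$ has mean square 1, so $g$ and $gu_1$ are orthonormal. Put $t=(\beta-hc)/d$ and choose the rewards so that

$$q^*=tf+h\,g\,(-d+c\,u_1)=g\,(tc-hd+\beta u_1).$$

This problem has approximation error $|h|$ and advantage norm β.

**Proposition 3.** *Let*

$$A=1-\gamma(c+\eta\chi d),\qquad \zeta=\frac{\gamma\big[h(\eta\chi c-(1-\lambda)d)+\sigma\chi\beta\big]}{A}.\tag{5}$$

*Suppose that $A>0$ and $\zeta d+hc\le\beta$. Then (3) has a unique solution for all large $N$, and $\|q^*-\hat q\|^2\to h^2+\zeta^2$ as $N\to\infty$.*

*Proof.* See Appendix B. ∎

## 4 Minimax Q(σ,λ)

### Objective Function

Let $\mathcal M_K$ be the class of problems that satisfy Assumptions 1 and 2. A *learner* is given the state space, the transition kernel, the features and all parameters. It follows one trajectory for $n$ steps, choosing its actions freely and observing states and rewards. It then returns any function $\hat q_n$, linear or not. The minimax error is

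$$\mathcal V=\sup_K\ \limsup_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{\mathcal M_K}\ \mathbb E\|\hat q_n-q^*\|^2 .$$

The number of states is not bounded in $\mathcal M_K$, so a learner must generalize. We call an algorithm *minimax* if $\limsup_n\sup_{\mathcal M_K}\mathbb E\|\hat q_n-q^*\|^2\le\mathcal V$ for every $K$.

### Parameter Derivation

For $z\ge0$, put $r=\sqrt{z^2+\varepsilon^2}$ and

$$\Psi(z)=\gamma\max\{x+\chi y:\ 0\le x\le z,\ \ 0\le y\le B,\ \ x^2+y^2\le r^2\}.\tag{6}$$

This program describes one backup. An error $z$ arrives from the next state, and the features add an error ε. The total splits into a part $x$ common to all actions and a part $y$ that separates them. Maximizing over actions passes $\gamma(x+\chi y)$ to the previous state.

If $B\le\varepsilon$, set $(x,y)=(z,B)$ and $\sigma=\lambda=1$. If $B>\varepsilon$, set

$$y=\mathrm{median}\Big\{\varepsilon,\frac{\chi r}{\sqrt m},B\Big\},\quad x=\sqrt{r^2-y^2},\quad \sigma=\Big(1-\frac{y}{\chi x}\Big)_+,\quad \lambda=\Big(1-\frac{\chi x}{y}\Big)_+,$$

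with σ = 0 when $x=0$.

We say that the parameters are in the **mixed regime** if

$$B>\varepsilon,\qquad \gamma m>1,\qquad m(1-\gamma^2m)B^2<\chi^2\varepsilon^2 .$$

When $\gamma^2m\ge1$, this just means $B>\varepsilon$. In the mixed regime, put

$$\Delta=\sqrt{(\gamma^2m-1)B^2+(1-\gamma^2)\varepsilon^2},\qquad \eta_*=\frac{(1-\gamma^2)B}{\chi(\gamma^2\chi B+\Delta)} .$$

**Proposition 4.** *(a) The point $(x,y)$ solves (6), and $\Psi(z)=\gamma(\lambda z+\nu r+\sigma\chi B)$. If $x<z$, then $y\le\chi x$.*

*(b) The map Ψ has a unique fixed point $z_*$, and its iterates from 0 increase to $z_*$. Table 1 lists $z_*$ and the associated pair $(\sigma_*,\lambda_*)$.*

*(c) In the mixed regime the maximizer at $z_*$ is $(x_*,B)$, where*

$$z_*=\gamma(x_*+\chi B),\quad x_*^2+B^2=z_*^2+\varepsilon^2,\quad \gamma z_*<x_*<z_*,\quad \eta_*=\frac{B}{\chi x_*}\in(0,1).\tag{7}$$

*Proof.* See Appendix C. ∎

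| Regime | $z_*$ | $\sigma_*$ | $\lambda_*$ |
|---|---|---|---|
| $B\le\varepsilon$ | $\gamma\chi B/(1-\gamma)$ | 1 | 1 |
| mixed | $\gamma(\chi B+\Delta)/(1-\gamma^2)$ | $1-\eta_*$ | 0 |
| $B>\varepsilon$ and $\gamma m\le1$ | $\gamma\chi\varepsilon/(1-\gamma)$ | 0 | $(1-\gamma m)/(1-\gamma)$ |
| all other cases | $\gamma\sqrt m\,\varepsilon/\sqrt{1-\gamma^2m}$ | 0 | 0 |

*Table 1: The fixed point and its parameters.*

### Optimality Analysis

**Theorem 1 (Minimax optimality of Algorithm 1).** *For all $\gamma\in(0,1)$, $m\ge2$ and $\varepsilon,B>0$,*

$$\mathcal V=\varepsilon^2+z_*^2,$$

*and Algorithm 1 with $(\sigma_*,\lambda_*)$ is minimax.*

*Proof.* Write $r_*^2=\varepsilon^2+z_*^2$.

**Step 1: (Upper bound.)** Proposition 4(a) at the fixed point reads $z_*=\kappa r_*+b$. Since $z_*<r_*$, we have κ < 1. If $\rho=\|q^*-\hat q\|$ exceeded $r_*$, then (4) would give

$$\rho^2\le\varepsilon^2+(\rho/r_*)^2z_*^2<\rho^2 .$$

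So $\rho\le r_*$. Proposition 2 transfers this bound to Algorithm 1, uniformly on $\mathcal M_K$.

**Step 2: (A family of hard problems.)** Let $z_0=0$ and $z_{j+1}=\Psi(z_j)$, and let $(x_j,y_j)$ be the maximizer at $z_j$. Put $d_j=(z_j^2-x_j^2)^{1/2}$ and $\tau^2=(\varepsilon^2-B^2)_+$. The definitions and Proposition 4(a) give

$$y_j^2+\tau^2=d_j^2+\varepsilon^2,\qquad d_j\le y_j,\qquad d_j\le\chi x_j .\tag{8}$$

Fix integers $N\ge2$, $L$ and $M$. A state consists of:

- a region $l\in\{1,\dots,L\}$;
- a word of $N-1-j$ actions, where $j\in\{0,\dots,N-1\}$ is called the level;
- a label $(i,o)\in\{1,\dots,M\}\times[0,1)$.

At levels $j\ge1$, the action is appended to the word and the region is kept. After level 0, the word is emptied and the region is redrawn uniformly. The label is redrawn uniformly at every step.

Let $g=1$ on empty words. At level $j$, define

$$f(s,a)=g(s)\big(x_j+d_ju_1(a)\big),$$

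and, if $j\ge1$, give the successor the weight $g=f(s,a)/z_j$. By (8), $g\ge0$. Since $x_j^2+d_j^2=z_j^2$, the weight $g$ has mean square 1 on each level. Also $f=0$ on level 0.

The features are $\sqrt L\,\mathbb I\{l=l'\}f$ for $l'=1,\dots,L$, together with the function $\gamma^j$. They are linearly independent.

Only the rewards are unknown. Each state has a hidden type $(a^*,w)$. At level $j$, the prescribed law of the type is as follows. With probability $d_j/y_j$ we set $a^*=1$, and otherwise $a^*$ is uniform. The sign $w\in\{\pm1\}$ is uniform and independent of $a^*$.

Fix a map $T_j$ that carries the uniform law on $[0,1)$ to this law. Given a key $k\in[0,1)^M$, a state with label $(i,o)$ receives the type $T_j(o+k_i\bmod1)$. The type has the prescribed law whenever either $o$ or $k_i$ is uniform and the other is fixed. Put

$$Q(s,a)=g(s)\big(x_j+y_ju_{a^*}(a)+\tau w\big).$$

Averaging $Q$ over the type gives $f$. For a secret region $l^*$, let the rewards take the values $\pm K$ with mean

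$$R=\sqrt L\,\mathbb I\{l=l^*\}\,(Q-f).$$

The chain restarts every $N$ steps. So these rewards are well defined, and Assumption 2 holds, for some $K$ that does not depend on $M$, $k$ or $l^*$.

**Step 3: (Verifying Assumption 1.)** Define $v$ by $v=z_N/(\gamma\sqrt L)+\gamma^Nv$. We claim that

$$q^*=\sqrt L\,\mathbb I\{l=l^*\}\,Q+\gamma^{j+1}v .$$

Because $g\ge0$ and $w$ has mean zero, at every level $j\ge1$ we have

$$\gamma P\max_aQ=\gamma\,(f/z_j)(x_{j-1}+\chi y_{j-1})=f .$$

This proves the Bellman equation on those levels. At level 0, the Bellman equation is the definition of $v$.

Now $q^*-R$ lies in the span of the features. On level $j$, the mean square of $R$ is $y_j^2-d_j^2+\tau^2=\varepsilon^2$, and that of $q^*-\bar q^*$ is $y_j^2\le B^2$. Every member of the family therefore belongs to $\mathcal M_K$.

**Step 4: (Lower bound.)** Draw $l^*$ and $k$ uniformly, run any learner, and draw an independent test pair $(S,A)\sim\xi$. With probability at least $1-(n+2)^2/M$, the indices $i$ of the visited states and of $S$ are all distinct. Condition on any such values of the indices.

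Each reward then depends on a coordinate of $k$ that is used nowhere else. Its conditional mean given $l^*$, the past and the chosen action is zero. Since it takes the values $\pm K$, it is a fair coin. Thus $(\hat q_n,S,A)$ is independent of $l^*$ and of the key coordinate of $S$.

The conditional squared error is therefore at least the variance of $q^*(S,A)$ over these two variables. That variance is $\mathbb E_{\rm type}[Q^2]-f^2/L$, whose average on level $j$ is

$$x_j^2+y_j^2+\tau^2-z_j^2/L=\varepsilon^2+(1-1/L)z_j^2 .$$

Letting $M\to\infty$, we obtain for every $n$ and every learner

$$\sup_{\mathcal M_K}\mathbb E\|\hat q_n-q^*\|^2\ \ge\ \varepsilon^2+\Big(1-\frac1L\Big)\frac1N\sum_{j<N}z_j^2 .$$

The right side tends to $r_*^2$ as $N,L\to\infty$. ∎

### The Optimal Sampling Degrees

Theorem 1 does not yet exclude that an extreme value of σ is also optimal. Let $\mathcal E(\sigma,\lambda)$ be the supremum of $\|q^*-\hat q\|^2$ over the problems in $\bigcup_K\mathcal M_K$ for which (3) has a unique solution. A lower bound on $\mathcal E$ applies to every method that solves (3), including gradient methods.

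**Theorem 2 (Intermediate sampling is necessary).** *In the mixed regime the following hold.*

*(a) Algorithm 1 with λ = 0 is minimax for every σ in the interval $[\,1-\sqrt{\eta_*},\ 1-\eta_*\,]\subset(0,1)$.*

*(b) For every σ outside this interval, $\mathcal E(\sigma,0)>\mathcal V$.*

*(c) For every $\lambda\in[0,1]$, with the convention $1/0=\infty$,*

$$\mathcal E(1,\lambda)\ge\varepsilon^2+\Big(\frac{\gamma\chi B}{1-\gamma}\Big)^2>\mathcal V,\qquad \mathcal E(0,\lambda)\ge\frac{\varepsilon^2}{(1-\gamma^2m)_+}>\mathcal V .$$

*Proof.* Put $\nu_0=\sqrt{1+\eta^2\chi^2}$ and $\kappa_0=\gamma\nu_0$, the values of ν and κ at λ = 0. By (7),

$$\varrho:=\gamma^2(1+\eta_*\chi^2)=\gamma z_*/x_*\in(\gamma,1).$$

**Step 1: (Inside the interval.)** Let $\eta_*\le\eta\le\sqrt{\eta_*}$ and λ = 0. Then $\kappa_0^2\le\varrho<1$. Put $D=q^*-\hat q$. We have $q^*-\mathcal B\hat q=\gamma PW$, where

$$W=\bar D+Gq^*-\eta G\hat q .$$

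We bound the two signs of $W$ separately. Since $G\hat q\ge0$, replacing η by $\eta_*$ can only increase $W$. So (1) gives

$$W\le|\bar D|+\eta_*\chi\,\mathrm{sd}(D)+(1-\eta_*)\chi\,\mathrm{sd}(q^*).$$

Since $Gq^*\ge0$, it also gives

$$-W\le|\bar D|+\eta\chi\,\mathrm{sd}(D).$$

Apply Cauchy–Schwarz to the first bound with weights $\big(1,\ \eta_*\chi,\ \chi\sqrt{\eta_*(1-\eta_*)}\big)$, and to the second with weights $(1,\eta\chi)$. Using $\eta^2\le\eta_*$, for either sign of $W$ we get

$$W^2\le(1+\eta_*\chi^2)\big[\bar D^2+\mathrm{sd}(D)^2+(1/\eta_*-1)\,\mathrm{sd}(q^*)^2\big].$$

The first inequality of (4) now yields

$$\|D\|^2\le\varepsilon^2+\varrho\big[\|D\|^2+(1/\eta_*-1)B^2\big].$$

By (7), $\mathcal V+(1/\eta_*-1)B^2=x_*^2+\chi Bx_*=x_*z_*/\gamma$. So the last display is an equality when $\|D\|^2$ is replaced by $\mathcal V$. As $\varrho<1$, it follows that $\|D\|^2\le\mathcal V$. Proposition 2 completes (a).

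**Step 2: (Too much sampling.)** Use Proposition 3 with λ = 0, $h=\varepsilon$, $\beta=B$ and $(c,d)=(\cos\psi,\sin\psi)$. If $\kappa_0<1$, then $A\ge1-\kappa_0>0$. Formula (5) is equivalent to

$$\zeta=\gamma(X+\eta\chi Y+\sigma\chi B),\qquad X=\zeta c-\varepsilon d,\qquad Y=\zeta d+\varepsilon c,$$

and the side condition is $Y\le B$.

Let $\psi_*$ be the angle of the rotation that takes $(z_*,\varepsilon)$ to $(x_*,B)$. Since $\varepsilon<B<\chi x_*$, we have $0<\psi_*<\arctan\chi$. At $\psi_*$ the solution is $(\zeta,X,Y)=(z_*,x_*,B)$. This example therefore has limiting squared error $\mathcal V$ for every σ with $\kappa_0<1$.

Differentiating in ψ at $\psi_*$ gives

$$A\zeta'=\gamma\chi x_*(\eta-\eta_*),\qquad AY'=x_*-\gamma z_*>0 .$$

If $\eta<\eta_*$, then $\kappa_0<1$, and a slightly smaller ψ has $Y<B$ and $\zeta>z_*$. Hence $\mathcal E(\sigma,0)>\mathcal V$.

**Step 3: (Too little sampling.)** Let $\eta^2>\eta_*$, so that $\kappa_0^2>\varrho>\gamma$ and $\kappa_0>1/\nu_0$. Use Proposition 3 with $\beta=0$, $h<0$ and $\psi=\arctan(\eta\chi)-\omega$. Here $0<\omega<\arctan(\eta\chi)$, so $\cos\omega$ ranges over $(1/\nu_0,1)$.

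Whenever $A=1-\kappa_0\cos\omega$ is positive, we have $\zeta<0$, so the side condition holds. For every λ,

$$\frac{|\zeta|}{|h|}\ge\frac{\kappa_0\sin\omega}{1-\kappa_0\cos\omega}.$$

If $\kappa_0\ge1$, the right side tends to infinity as $\cos\omega\uparrow1/\kappa_0$, so $\mathcal E(\sigma,\lambda)=\infty$. If $\kappa_0<1$, take $\cos\omega=\kappa_0$. This gives an example with zero advantages and limiting squared error at least

$$h^2/(1-\kappa_0^2).\tag{9}$$

For λ = 0 and $\kappa_0<1$, we combine this example with the example at $\psi_*$ of Step 2, built for approximation error $\sqrt{\varepsilon^2-h^2}$. For small $h$ the latter is still in the mixed regime. After each pass of $N$ steps, restart in either example with probability 1/2. Keep the two features separate, multiply features and values by $\sqrt2$, and define the rewards by the Bellman equation.

Squared approximation errors and squared advantage norms add, so Assumption 1 holds. The restarts affect only the last depth. As in Appendix B, the pair of separate limiting solutions satisfies (3) up to $O(N^{-1/2})$. By contraction, the true solution is within $O(N^{-1/2})$ of that pair. Regarding $\mathcal V$ as a function of $\varepsilon^2$, we get

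$$\mathcal E(\sigma,0)\ge\mathcal V(\varepsilon^2-h^2)+\frac{h^2}{1-\kappa_0^2}.$$

By (7), $\mathcal V=\varepsilon^2+\gamma^2(\sqrt{\mathcal V-B^2}+\chi B)^2$, so $d\mathcal V/d(\varepsilon^2)=1/(1-\varrho)$. Since $\kappa_0^2>\varrho$, the right side above exceeds $\mathcal V(\varepsilon^2)$ for small $h\ne0$. This completes (b).

**Step 4: (The two extremes.)** For σ = 1, use Proposition 3 with $h=\varepsilon$, $\beta=B$ and $d\to0$. Then $\zeta\to\gamma\chi B/(1-\gamma)$, and the side condition holds for small $d$ because $\varepsilon<B$. This limit exceeds $z_*$, since $z_*=\gamma(x_*+\chi B)$ and $x_*<z_*$.

For σ = 0 we have $\kappa_0^2=\gamma^2m$. Step 3 with $h=-\varepsilon$ gives the stated bound, through (9) when $\gamma^2m<1$. As $B\ne\chi x_*$, Cauchy–Schwarz gives $z_*^2<\gamma^2m\,\mathcal V$. Hence $(1-\gamma^2m)\mathcal V<\varepsilon^2$. ∎

The interval depends on ε/B, which is usually unknown. For the usual discounts, one value of σ lies in all of these intervals.

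**Corollary 1 (A sampling degree without tuning).** *Let $\gamma\ge3/4$ and $m\ge2$. Algorithm 1 with λ = 0 and*

$$\sigma_\dagger=1-\sqrt{\frac{1-\gamma}{\gamma(m-1)}}$$

*is minimax simultaneously for all $B>\varepsilon>0$.*

*Proof.* Here $\gamma^2m>1$, so we are in the mixed regime, and $\sqrt{\gamma^2m-1}<\Delta/B<\gamma\chi$. Put $\eta=1-\sigma_\dagger$. The upper bound on Δ gives $\eta_*>(1-\gamma)/(\gamma\chi^2)=\eta^2$. The lower bound gives $\gamma^2\chi+\Delta/B>9/16+1/\sqrt8>0.9$. Therefore

$$\frac{\eta_*}{\eta}<\frac{(1+\gamma)\sqrt{\gamma(1-\gamma)}}{0.9}\le\frac{\sqrt3/2}{0.9}<1 .$$

Theorem 2(a) applies. ∎

## 5 Numerical Illustration

Table 2 evaluates the formulas for $B=1$ in the limit $\varepsilon\downarrow0$. It involves no simulation.

| γ | m | Optimal σ at λ = 0 | $\sigma_\dagger$ | $\mathcal V$ | $\mathcal E(1,\lambda)$ | $\mathcal E(0,\lambda)$ |
|---|---|---|---|---|---|---|
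| 0.75 | 2 | [0.309, 0.522] | 0.423 | 5.38 | ≥ 9 | ∞ |
| 0.9 | 2 | [0.655, 0.881] | 0.667 | 71.7 | ≥ 81 | ∞ |
| 0.99 | 3 | [0.9288, 0.9949] | 0.9289 | 19503 | ≥ 19602 | ∞ |

*Table 2: Optimal sampling degrees and worst-case squared errors.*

By Proposition 1, the bound for σ = 1 is attained at λ = 1. The relative gain over that method is substantial for short horizons and tends to zero as γ → 1. For long horizons, Theorem 1 is therefore also a hardness result. In the worst case, even a learner that knows the dynamics and explores freely gains little over Monte Carlo evaluation of the random policy.

## 6 Conclusions

We have computed the minimax error of learning $q^*$ from a trajectory with imperfect linear features, and shown that Q(σ,λ) attains it. In the mixed regime both extreme sampling degrees are strictly suboptimal, and the optimal one-step degrees form an explicit interval.

The results concern the limiting value error under ξ. They do not rank algorithms by return or by learning speed. The lower bound also uses large values on rarely visited states, so a fixed bound on the rewards may permit a smaller error for given ε and B.

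## Appendix A: Proof of Proposition 2

This is a standard stochastic approximation argument (compare Chen et al. 2022). We include it because we need uniformity over $\mathcal M_K$. All constants depend only on $K,\gamma,\kappa$.

**Step 1.** Let $\hat q=q_{\hat\theta}$ and $F(\theta)=\mathbb E_\xi[\phi\,(\mathcal Bq_\theta-q_\theta)]$. Then $F(\hat\theta)=0$, and Proposition 1 gives

$$\langle F(\theta),\theta-\hat\theta\rangle\le-(1-\kappa)\|q_\theta-\hat q\|^2\le-c_0|\theta-\hat\theta|^2,\qquad c_0=(1-\kappa)/K .$$

Taking θ = 0 shows that $|\hat\theta|\le C$.

**Step 2.** The maps $U_t(\theta)=\delta_t(\theta)e_t$ are $C$-Lipschitz, and $|U_t(0)|\le C$. Consider a block of $\ell$ steps starting at $t$, with $\alpha\ell\le1$. By Grönwall's inequality, the iterate moves by at most $C\alpha\ell(1+|\theta_t|)$ within the block. Hence

$$\theta_{t+\ell}=\theta_t+\alpha\sum_{i<\ell}U_{t+i}(\theta_t)+O\big(\alpha^2\ell^2(1+|\theta_t|)\big).$$

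Expanding the traces and bounding the geometric tails at the two ends gives

$$\sum_{i<\ell}U_{t+i}(\theta)=\sum_{i<\ell}\phi_{t+i}\sum_{j\ge i}(\gamma\lambda)^{j-i}\delta_{t+j}(\theta)+O(1+|\theta|).$$

Given the history through $(S_{t+i},A_{t+i})$, the inner sum has mean $(\mathcal Bq_\theta-q_\theta)(S_{t+i},A_{t+i})$. The history through $(S_t,A_t)$ determines $\theta_t$. Given that history, Assumption 2 shows that $\sum_{i<\ell}U_{t+i}(\theta_t)$ has mean $\ell F(\theta_t)+O(1+|\theta_t|)$.

**Step 3.** Put $a_t=\mathbb E|\theta_t-\hat\theta|^2$. Steps 1 and 2 give

$$a_{t+\ell}\le(1-2c_0\alpha\ell)\,a_t+C(\alpha+\alpha^2\ell^2)(1+a_t).$$

With $\ell=\lceil n^{1/3}\rceil$ and $n$ large, this implies $a_{t+\ell}\le(1-c_0n^{-1/3})a_t+Cn^{-2/3}$. After $\lfloor n/\ell\rfloor$ blocks, $a_t=O(n^{-1/3})$. The final incomplete block moves the iterate by $O(n^{-1/3})$ in root mean square. ∎

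## Appendix B: Proof of Proposition 3

Put $a_0=tc-hd$. Then $\bar q^*=a_0g$, $\max_aq^*=(a_0+\chi\beta)g$ and $\bar f=cg$. Moreover, $G(\theta f)$ equals $\theta\chi d\,g$ for $\theta\ge0$ and $-\theta d\,g/\chi$ for $\theta<0$. Set $A_\theta=A$ for $\theta\ge0$, and $A_\theta=1-\gamma(c-\eta d/\chi)>0$ for $\theta<0$.

We have $Pg=f$ except at the last depth, so $\|Pg-f\|\le2N^{-1/2}$. Therefore, up to errors of norm $O((1+|\theta|)N^{-1/2})$,

$$\begin{aligned}R+\gamma P\big(\theta\bar f+\eta G(\theta f)\big)-\theta f&=q^*-\big[\gamma(a_0+\chi\beta)+A_\theta\theta\big]f,\\ (I-\gamma\lambda P^\mu)q^*&=q^*-\gamma\lambda a_0f,\\ (I-\gamma\lambda P^\mu)f&=(1-\gamma\lambda c)f .\end{aligned}$$

The inverse of $I-\gamma\lambda P^\mu$ is bounded uniformly in $N$, and $\langle f,q^*\rangle=t$. To the same accuracy,

$$(1-\gamma\lambda c)\,\langle f,\mathcal B(\theta f)-\theta f\rangle=t-\gamma\lambda hd-\gamma(a_0+\chi\beta)-A_\theta\theta=A(t-\zeta)-A_\theta\theta .$$

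The last equality uses $\beta=td+hc$ and (5).

The left side is continuous in θ and affine on each half-line. Its intercept and two slopes converge to those of the right side, and both limiting slopes are negative. So it has exactly one zero for large $N$. The side condition says that $t-\zeta\ge0$, so this zero converges to $t-\zeta$. Finally, $\|q^*-\theta f\|^2=h^2+(t-\theta)^2$. ∎

## Appendix C: Proof of Proposition 4

**Step 1.** For any $\sigma,\lambda\in[0,1]$ and any feasible $(x',y')$, Cauchy–Schwarz gives

$$x'+\chi y'=\lambda x'+\big[(1-\lambda)x'+\eta\chi y'\big]+\sigma\chi y'\le\lambda z+\nu r+\sigma\chi B.\tag{10}$$

We check that the stated choices give equality. This is immediate for $B\le\varepsilon$.

Let $B>\varepsilon$. The point $(x,y)$ is feasible because $\varepsilon\le y\le\min(B,r)$. It has norm $r$ and is parallel to $(1-\lambda,\eta\chi)$. If $y>\chi x$, then $y>\chi r/\sqrt m$, so $y=\varepsilon$ and $x=z$. If $y<\chi x$, then $y=B$. These are the only cases with λ > 0 and with σ > 0, respectively. This proves (a).

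**Step 2.** The map Ψ is continuous and nondecreasing, with $0<\Psi(z)\le\gamma(z+\chi B)$. So its iterates from 0 increase to its least fixed point $z_*$.

Fix σ and λ at their values for $z_*$. The right side of (10), divided by $z$, is strictly decreasing in $z$, because ν and σ cannot both vanish. Hence $\Psi(z)<z$ for $z>z_*$, and the fixed point is unique.

Rows 1, 3 and 4 of Table 1 follow by substitution. In row 3, the condition $\gamma m\le1$ gives $\chi r/\sqrt m\le\varepsilon$. In row 4, we have $r=\varepsilon/\sqrt{1-\gamma^2m}$, and the conditions give $\varepsilon\le\chi r/\sqrt m\le B$.

**Step 3.** Consider the fixed point in the mixed regime. If $y>\chi x$, then $x=z_*=\gamma\chi\varepsilon/(1-\gamma)$ and $y=\varepsilon$, which forces $\gamma m<1$. If $y=\chi x$, then $z_*=\gamma\sqrt m\,r$, and $y\le B$ forces $\chi^2\varepsilon^2\le m(1-\gamma^2m)B^2$. Both are excluded, so $y=B<\chi x_*$.

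This gives the two equations in (7), and $x_*<z_*$ follows from $B>\varepsilon$. Also $\nu=r/x_*$, so $z_*\ge\gamma r^2/x_*>\gamma z_*^2/x_*$, that is, $x_*>\gamma z_*$. Finally,

$$(x_*-\gamma z_*)^2=(z_*-\gamma x_*)^2+(1-\gamma^2)(x_*^2-z_*^2)=\Delta^2 .$$

Solving $x_*-\gamma z_*=\Delta$ and $z_*-\gamma x_*=\gamma\chi B$ gives row 2 of Table 1 and $\eta_*=B/(\chi x_*)$. ∎
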